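\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,longtable}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\En}{\mathcal E}
\newcommand{\Poi}{\bm{\mathcal P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Stochastic homogenization of Poisson likelihoods with optimal transport regularization and the $\Gamma$-limits of dynamic PET reconstruction}
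\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic positron emission tomography (PET) a moving tracer can be reconstructed from a Poisson point process of intensity $q$ by minimizing a negative log-likelihood, binned into $N$ time intervals, plus $\beta$ times the Benamou--Brenier energy.
Mauritz and Wirth proved that this functional $\Gamma$-converges to a Kullback--Leibler functional as $q\to\infty$ and $\beta\to0$ if, roughly, $1/\beta$ or $N$ grows more slowly than $q$.
In this article we remove that restriction.
For their model with shrinking time bins of equal length we identify the almost sure $\Gamma$-limit whenever $\beta q^2$ and $q/N$ converge in $[0,\infty]$.
If one of the two limits is infinite, it is the Kullback--Leibler functional.
Otherwise the noise homogenizes to a deterministic functional given by a cell formula.
For a smooth, correctly weighted forward model without discretization effects and a ground truth without mass on the domain boundary, we also compute the resulting deficits in minimal energy and reconstructed mass to leading order for large $\lim\beta q^2$.
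\end{abstract}

\section{Introduction}
Emission imaging devices record a list of individual random events, from which the image has to be inferred.
In positron emission tomography (PET) each event, called a coincidence, consists of a time and two detector positions.
It indicates that a tracer atom probably decayed near the line through these positions.

A single line does not locate the decay.
If the tracer is at rest, all lines can be pooled.
If it moves, every line belongs to a different tracer configuration, and the events must be tied together by collecting them in time bins or by penalizing motion.
The kinetic energy of optimal transport is an established penalty for this purpose \cite{SSW,MSW,BF}.

How much coupling in time is needed as the number of events grows, and what happens if there is less?
For the PET model of \cite{SSW,MSW}, Mauritz and Wirth \cite{MW} gave a sufficient amount, under which the reconstruction functional $\Gamma$-converges to its noise-free counterpart.
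Related results concern smoothing splines \cite{TJ} and entropic regularization of snapshot data \cite{LZKS,YNCY}.
To our knowledge the $\Gamma$-limit has not been identified in any regime in which the noise persists.
In this article we address both questions for the PET model.

The reconstruction is a nonnegative measure $\rho$ on $[0,T]\times D$ that minimizes
\begin{equation}\label{eq:energy}
\En_n(\rho)=\norm{A\rho}-\frac1{q_n}\int\log(B_n^{u_n}\rho)\dd\bm E_n+\beta_nS(\rho).
\end{equation}
Here $A$ is the forward operator, and the measurement $\bm E_n$ is a Poisson point process (PPP) with intensity $q_nA\rho^\dagger$ for a ground truth $\rho^\dagger$.
The operator $B_n^{u_n}$ averages the predicted intensity over detector pairs and over $N_n$ time bins, with the scatter part weighted by $u_n>0$.
Finally, $S$ is the Benamou--Brenier energy.
Let $q_n\to\infty$ and $\beta_n\to0$, and let the time bins shrink.
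The main result of Mauritz and Wirth \cite[Thm.\,5.6]{MW} is that, for nested quasiuniform discretizations, $\En_n$ almost surely $\Gamma$-converges to a Kullback--Leibler functional $\En_\infty$ provided that
\begin{equation}\label{eq:old}
1/\beta_{n+1}\in o(q_n)\qquad\text{or}\qquad N_n\in o(q_n).
\end{equation}
For fixed time bins or $\lim\beta_n>0$ they need no such condition, so we do not revisit those cases.

Our starting point is to stretch time by the factor $q_n$, so that coincidences occur at a rate of order one.
The regularization weight and the mean bin length then become
\begin{equation}\label{eq:parameters}
b_n=\beta_nq_n^2\qquad\text{and}\qquad\ell_n=q_nT/N_n.
\end{equation}
If both stay bounded, the tracer can react to individual coincidences by rapid oscillations.
These are invisible in the weak-* limit but lower the energy.
Finding the $\Gamma$-limit thus becomes a problem of stochastic homogenization.

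\subsection{Contributions of the article}
We use the model of \cite{MW}, which has a positive scatter probability and a Lipschitz positron range kernel.
Assumption~\ref{ass} lists the standing hypotheses.
The article proceeds as follows.
\begin{itemize}
\item In Section~\ref{sec:PPP} we prove a law of large numbers for nonlinear functions of the PPP on time blocks that contain boundedly many points on average.
It covers both types of measurement sequences considered in \cite{MW}.

\item In Sections~\ref{sec:BB} and~\ref{sec:forward} we collect the required properties of the regularization and of the forward operator.

\item Section~\ref{sec:Gamma} contains the main result, Theorem~\ref{thm:main}. Almost surely,
\[
\Gamma\text{-}\lim_{n\to\infty}\En_n=
\begin{cases}
\En_\infty&\text{if }b_n+\ell_n\to\infty,\\
\En_{b,\ell}&\text{if }(b_n,\ell_n)\to(b,\ell)\in[0,\infty)^2,
\end{cases}
\]
where in the second case the bins must have equal length if $\ell>0$.
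The functional $\En_{b,\ell}$ is deterministic and given by a cell formula.
For bins of equal length this describes all possible limits, since every parameter sequence has a subsequence of one of the two types.
The first case already contains \eqref{eq:old}.
Theorem~\ref{thm:necessity} shows that $\En_\infty$ arises in no other case, unless the detectors carry no spatial information at all.

\item In Section~\ref{sec:expansion} we evaluate the cell formula for $\ell=0$ and large $b$.
Here we assume a smooth positron range kernel, shrinking detectors, $u_n\to1$, and a ground truth without mass on $\partial D$.
Theorem~\ref{thm:expansion} states that minimizers $\rho_b$ of $\En_{b,0}$ satisfy
\[
\min\En_\infty-\En_{b,0}(\rho_b)\sim\frac{\mathfrak c}{\sqrt b},\qquad
\norm{A\rho^\dagger}-\norm{A\rho_b}\sim\frac{\mathfrak c}{2\sqrt b}\qquad\text{as }b\to\infty,
\]
with an explicit constant $\mathfrak c>0$ determined by a Fisher information operator.
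\end{itemize}
Defining homogenized energies through sub- or superadditive cell problems goes back to Dal Maso and Modica \cite{DMM}, and identifying convex $\Gamma$-limits through their conjugates is classical.
Our cell problem resembles the action minimization for the Burgers equation with Poisson forcing \cite{BCK}, with curves of measures in place of single paths.
Section~\ref{sec:expansion} uses the quadratic approximation and diagonalization familiar from penalized likelihood estimation \cite{Silverman}.

\subsection{Preliminaries and notation}
The tracer lives in a compact convex set $D\subset\R^3$ with nonempty interior.
The scanner is a compact convex set $\mathcal D\supset D$ with smooth boundary and $\operatorname{dist}(D,\partial\mathcal D)\geq\delta>0$.
We write $\norm\cdot$ for the total variation norm of measures and $\pair\psi\alpha=\int\psi\dd\alpha$.
Sets of nonnegative measures carry the weak-* topology.
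Point processes are set in boldface, $\Poi(\gamma)$ is a PPP with intensity $\gamma$, and a \emph{configuration} is a finite sum of Dirac masses.
The constant $C$ may change from line to line, and $x\lesssim y$ means $x\leq Cy$.
Constants may depend on the forward model and on the mass of the ground truth.
The following symbols recur.

\begin{longtable}{@{}lp{12cm}}
$Y$, $\sigma$ & The set $\partial\mathcal D\times\partial\mathcal D$ of detection positions and the product $\mathcal H^2\otimes\mathcal H^2$ of surface measures on it.\\
$\M_1$, $\W_p$ & Probability measures on $D$ and the Wasserstein-$p$ distance.\\
$\X$ & Measures $\mu=\mathrm dt\otimes\mu_t$ on $[0,T]\times D$ with $\mu_t\in\M_1$. This set is convex, compact, and metrizable.\\
$\M_c$ & Measures $m\mu$ with $m\geq0$ and $\mu\in\X$.\\
$\rho^\dagger=m^\dagger\mu^\dagger$ & Ground truth, with $m^\dagger>0$ and $\mu^\dagger\in\X$. No regularity in time is assumed.\\
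$\lambda=\mathrm dt\otimes\lambda_t$ & Normalized intensity $A\rho^\dagger$ of the measurement.\\
$\bm\zeta_t^L$ & PPP on $[0,L)\times Y$ with the frozen intensity $\mathrm ds\otimes\lambda_t$.\\
$\bar\mu$ & Average of a curve $\mu$ over the time bins.\\
$k$, $K$, $V$ & Limit kernel, its integral operator, and $V=-\log K$, see Section~\ref{sec:forward}.
\end{longtable}

\section{Poisson point processes}\label{sec:PPP}
In this section we only use that $\lambda\neq0$ has a bounded density with respect to $\mathrm dt\otimes\sigma$.
We set $\lambda_t=0$ for $t\notin[0,T]$.
Let $q_n\to\infty$ and $\bm E_n=\Poi(q_n\lambda)$.
As in \cite{MW} we assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item\label{arbitrary} The joint law of the $\bm E_n$ is arbitrary, and $\log n\in o(q_n)$.
\item\label{coupled} The processes are coupled, that is, $\bm E_n=\bm E^{(q_n)}$, where $\bm E^{(q)}$ consists of the points with mark at most $q$ of a single PPP on $([0,T]\times Y)\times[0,\infty)$ with intensity $\lambda\otimes\mathrm dq$.
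\end{enumerate}
Both settings are inherited by subsequences.
A measurable function $\Phi$ of configurations has \emph{increments bounded by $c$} if $|\Phi(\zeta+\delta_z)-\Phi(\zeta)|\leq c$ for all $\zeta$ and $z$.
The next lemma is standard, and sharper deviation inequalities are due to Wu \cite{Wu}.

\begin{lemma}[Bounded increments]\label{lem:increments}
Let $\Phi$ have increments bounded by $c$.
\begin{enumerate}[label=(\roman*)]
\item For finite intensities, $|\E\Phi(\Poi(\gamma))-\E\Phi(\Poi(\gamma'))|\leq c\norm{\gamma-\gamma'}$.
\item For $\theta>0$ there is $\kappa>0$, depending only on $\theta$, $c$, and $\norm\lambda$, such that
\[
\mathbb P\big(|\Phi(\Poi(q\lambda))-\E\Phi(\Poi(q\lambda))|>\theta q\big)\leq\kappa^{-1}\exp(-\kappa q)\qquad\text{for all }q>0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Both processes in (i) can be built from a common copy of $\Poi(\gamma\wedge\gamma')$ by adding points whose expected total number is $\norm{\gamma-\gamma'}$.

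For (ii) we may assume that $q$ is large.
Given their number $\bm n$, the points are independent and identically distributed.
The conditional mean $\phi(\bm n)$ of $\Phi$ is $c$-Lipschitz in $\bm n$, so
\[
|\phi(\bm n)-\E\phi(\bm n)|\leq c\big|\bm n-q\norm\lambda\big|+c\sqrt{q\norm\lambda}.
\]
By the Chernoff bound, outside an event of exponentially small probability this is at most $\theta q/2$ and $\bm n\leq2q\norm\lambda$.
Replacing one point changes $\Phi$ by at most $2c$.
McDiarmid's inequality therefore bounds the conditional probability of $|\Phi-\phi(\bm n)|>\theta q/2$ by $2\exp(-\theta^2q^2/(8c^2\bm n))$.
\end{proof}

We now magnify the process.
Fix $L>0$ and choose $\varepsilon_n>0$ such that
\begin{equation}\label{eq:blocks}
q_n\varepsilon_n\to L\qquad\text{and}\qquad RT/\varepsilon_n\in\N\quad\text{for some fixed }R\in\N.
\end{equation}
The intervals $[j\varepsilon_n,(j+1)\varepsilon_n)$ meeting $[0,T)$ are called \emph{blocks}.
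A block is \emph{complete} if it lies in $[0,T]$.
At most one block is incomplete, and none is for the \emph{standard choice} $\varepsilon_n=T/\lceil q_nT/L\rceil$.
On a block $I$ with left endpoint $t_I$ we use the \emph{local time} $s=L(t-t_I)/\varepsilon_n\in[0,L)$.
For $t\in I$ let $\bm E_n^t$ be the restriction of $\bm E_n$ to $I\times Y$, written in local time.

\begin{theorem}[Local law of large numbers]\label{thm:LLN}
Assume \eqref{eq:blocks}.
Let $\Phi(t,\zeta)$ be jointly measurable in $t\in[0,T]$ and the configuration $\zeta$ on $[0,L)\times Y$.
Let $\Phi(t,0)$ and the increments of $\Phi(t,\cdot)$ be bounded uniformly in $t$.
Then almost surely
\[
\int_0^T\Phi(t,\bm E_n^t)\dd t\to\int_0^T\E\Phi(t,\bm\zeta_t^L)\dd t.
\]
Moreover, almost surely $\norm{\bm E_n}/q_n\to\norm\lambda$, and the incomplete block contains $o(q_n)$ points.
\end{theorem}
\begin{proof}
For a fixed interval $I$ we have $\bm E_n(I\times Y)/q_n\to\lambda(I\times Y)$ almost surely.
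In setting~\ref{arbitrary} this follows from Lemma~\ref{lem:increments}(ii) and the Borel--Cantelli lemma.
In setting~\ref{coupled} it is the strong law for a Poisson process on the half line.
Taking $I=[T-T/j,T]$ for all $j\in\N$ gives the last two claims.

Denote the left-hand side of the first claim by $\Psi_{\varepsilon_n}(\bm E_n)$.
The intensity of $\bm E_n^t$ is $\frac{q_n\varepsilon_n}L\,\mathrm ds\otimes\lambda_{t_I+s\varepsilon_n/L}$.
By Lemma~\ref{lem:increments}(i), $\E\Psi_{\varepsilon_n}(\bm E_n)$ differs from the claimed limit by at most
\[
C|q_n\varepsilon_n-L|+\frac{CL}{\varepsilon_n}\int_{-\varepsilon_n}^{\varepsilon_n}\int_0^T\norm{\lambda_{t+r}-\lambda_t}\dd t\dd r.
\]
This tends to zero by continuity of translations in $\mathrm L^1$.

It remains to control the fluctuations.
The increments of $\Psi_\varepsilon$ are bounded by $C\varepsilon$, so Lemma~\ref{lem:increments}(ii) applies to $q\Psi_\varepsilon$ with uniform constants as long as $q\varepsilon\leq2L$.
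In setting~\ref{arbitrary} the Borel--Cantelli lemma finishes the proof.
In setting~\ref{coupled} consider all pairs $(q,\varepsilon)$ with $q\in\N$, $RT/\varepsilon\in\N$, and $L/2\leq q\varepsilon\leq2L$.
There are $O(q)$ such pairs for each $q$.
Hence, by the Borel--Cantelli lemma, almost surely $\Psi_\varepsilon(\bm E^{(q)})-\E\Psi_\varepsilon(\bm E^{(q)})\to0$ as $q\to\infty$, uniformly over these pairs.
Passing from $\lfloor q_n\rfloor$ to $q_n$ changes the mean of $\Psi_{\varepsilon_n}$ by $O(\varepsilon_n)$.
It changes its value by at most $C\varepsilon_n(\norm{\bm E^{(q_n)}}-\norm{\bm E^{(\lfloor q_n\rfloor)}})$, which tends to zero by the strong law.
\end{proof}

As a consequence, a test function needs a temporal variation of order $q_n$ to correlate with the noise.

\begin{corollary}[Slowly varying test functions]\label{cor:slow}
Let $\mathcal F$ be a set of bounded Borel functions on $Y$ that is totally bounded in the supremum norm.
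Almost surely the following holds.
For every sequence of step functions $[0,T]\ni t\mapsto f_t^n\in\mathcal F$ whose jumps, measured in the supremum norm, sum to $o(q_n)$, we have
\[
\int f_t^n(y)\dd(\bm E_n/q_n-\lambda)(t,y)\to0.
\]
\end{corollary}
\begin{proof}
We may assume $1\in\mathcal F$.
For $L\in\N$ take the standard blocks and put
\[
\Phi_L(t,\zeta)=\sup_{f\in\mathcal F}\Big|\frac1L\int f(y)\dd\zeta(s,y)-\int f\dd\lambda_t\Big|,\qquad
r_L=\int_0^T\E\Phi_L(t,\bm\zeta_t^L)\dd t.
\]
For a single $f$ and $\zeta=\bm\zeta_t^L$ the difference has mean zero and variance $O(1/L)$.
Approximating $\mathcal F$ by finite nets therefore gives $r_L\to0$.

Let $\bm\xi_n=\bm E_n/q_n-\lambda$ and $d_I=\sup_{f\in\mathcal F}|\int_{I\times Y}f\dd\bm\xi_n|$ for each block $I$.
By Theorem~\ref{thm:LLN}, almost surely and for all $L\in\N$,
\[
\sum_Id_I\leq\int_0^T\Phi_L(t,\bm E_n^t)\dd t+C\Big|\frac{\varepsilon_n}L-\frac1{q_n}\Big|\norm{\bm E_n}\to r_L.
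\]
Let $\omega_I\leq C$ be the oscillation of $t\mapsto f^n_t$ on $I$.
Since $1\in\mathcal F$, we have $|\bm\xi_n|(I\times Y)\leq d_I+2\lambda(I\times Y)\leq d_I+C\varepsilon_n$.
Freezing $f^n$ on each block yields
\[
\Big|\int f^n\dd\bm\xi_n\Big|\leq\sum_I\big(d_I+\omega_I(d_I+C\varepsilon_n)\big)\lesssim\sum_Id_I+\varepsilon_n\sum_I\omega_I.
\]
The last term tends to zero because $\sum_I\omega_I\in o(q_n)$.
Now let $L\to\infty$.
\end{proof}

\section{Benamou--Brenier regularization}\label{sec:BB}
For a nonnegative measure $\rho$ on $[0,T]\times D$ let
\[
S(\rho)=\inf\Big\{\int|v|^2\dd\rho\ \Big|\ \partial_t\rho+\operatorname{div}(v\rho)=0\text{ distributionally on }(0,T)\times\R^3\Big\}.
\]
This is the regularization of \cite{MW} after minimization over the momentum $v\rho$.
It is convex, positively one-homogeneous, and infinite outside $\M_c$ \cite[Rem.\,3.1, Lem.\,3.2]{MW}.

We use the following facts from \cite[Thm.\,5.14 and 5.27]{Santambrogio}.
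For $\mu\in\X$ we have $S(\mu)<\infty$ exactly if $t\mapsto\mu_t$ has a $\W_2$-absolutely continuous representative with square integrable metric speed $|\dot\mu_t|$.
In that case $S(\mu)=\int|\dot\mu_t|^2\dd t$, and an optimal velocity satisfies $\norm{v_t}_{\mathrm L^2(\mu_t)}=|\dot\mu_t|$ almost everywhere.
From now on a \emph{curve} is such a representative, and we also write $S$ for the energy of curves on other time intervals.
Curves satisfy
\begin{equation}\label{eq:holder}
\W_1(\mu_t,\mu_{t'})\leq\W_2(\mu_t,\mu_{t'})\leq\sqrt{|t-t'|S(\mu)}.
\end{equation}
Since $D$ is convex, any two elements of $\M_1$ can be joined in time $a$ by a geodesic of energy at most $\diam(D)^2/a$.

Given a partition of the time interval into bins, $\bar\mu_t\in\M_1$ denotes the average of $\mu$ over the bin that contains $t$.

\begin{lemma}[Variation of binned curves]\label{lem:variation}
For a curve $\mu$ on $[0,T]$ and $N$ bins, the jumps of $\bar\mu$, measured in $\W_1$, sum to at most $\min\{N\diam(D),2\sqrt{TS(\mu)}\}$.
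\end{lemma}
\begin{proof}
The first bound is clear.
For adjacent bins $\tau,\tau'$ and a $1$-Lipschitz function $\psi$, the jump of $\pair\psi{\bar\mu_t}$ is an average of $\pair\psi{\mu_{t'}-\mu_t}$ over $(t,t')\in\tau\times\tau'$.
By Kantorovich--Rubinstein duality the jump of $\bar\mu$ is thus at most $\int_{\tau\cup\tau'}|\dot\mu_t|\dd t$.
Summation and the Cauchy--Schwarz inequality give the second bound.
\end{proof}

\begin{lemma}[Almost optimal curves]\label{lem:selection}
Let $U\colon[0,T]\times\M_1\to\R$ be bounded and measurable in $t$, with a modulus of continuity in the second variable that is independent of $t$.
For every $\theta>0$ there is a curve $\mu$ with
\[
\int_0^TU(t,\mu_t)\dd t\leq\int_0^T\min_{\alpha\in\M_1}U(t,\alpha)\dd t+\theta
\]
that is constant on each of finitely many disjoint intervals of total length at least $T/2$.
\end{lemma}
\begin{proof}
Minimizing over a sufficiently fine finite net in $\M_1$ gives a measurable, finitely valued map $t\mapsto\mu_t$ that satisfies the inequality with $\theta/2$.
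It agrees with a step function outside a set of arbitrarily small measure.
Replace the jumps of this step function by geodesics of sufficiently short duration.
\end{proof}

\section{PET forward operator}\label{sec:forward}
Let $p^{\mathrm s},p^{\mathrm d}>0$ be the probabilities of scattered and unscattered detection, and put $p=p^{\mathrm s}+p^{\mathrm d}$.
The positron range kernel $G$ is a Lipschitz probability density on $\R^3$ that vanishes outside $B_{\delta/2}(0)$.
By \cite[Sec.\,4, Lem.\,4.2]{MW}, the forward operator $A^u$ with scatter weight $u>0$ maps $\alpha\in\M_1$ to a measure on $Y$ of mass $up^{\mathrm s}+p^{\mathrm d}$.
This measure has the $\sigma$-density $\int k^u(x,\cdot)\dd\alpha(x)$, where
\begin{equation}\label{eq:kernel}
k^u(x,y)=\frac{up^{\mathrm s}}{\sigma(Y)}+p^{\mathrm d}g(y)\int_\R G\Big(y_1+r\frac{y_2-y_1}{|y_2-y_1|}-x\Big)\dd r,\qquad y=(y_1,y_2).
\end{equation}
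The geometric factor $g$ is smooth off the diagonal and positive for lines through the interior of $\mathcal D$.
The integral vanishes for $x\in D$ and $|y_1-y_2|<\delta$.
Hence $k^u$ is Lipschitz on $D\times Y$, and it is smooth if $G$ is.
Furthermore, $A^u$ is injective on $\M_1$ \cite[Lem.\,5.11]{MW}.
On $\M_c$ it acts linearly on each time slice, and $A=A^1$.
In particular $\norm\lambda=pTm^\dagger$, and the density of $\lambda$ is bounded above and away from zero.

At level $n$ the detectors form a finite partition of $\partial\mathcal D$ into Borel sets of positive area.
We assume that they are either \emph{fixed} or \emph{shrinking}, the latter meaning that their maximal diameter tends to zero.
Let $u_n\to u>0$, and let $k_n(x,\cdot)$ be the average of $k^{u_n}(x,\cdot)$ over each detector pair.
The discrete operator in \eqref{eq:energy} is
\[
B_n^{u_n}(m\mu)(t,y)=m\int k_n(x,y)\dd\bar\mu_t(x).
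\]
For shrinking detectors set $k=k^u$, and for fixed detectors let $k$ be the average of $k^u$ over each detector pair.
Define
\[
K\alpha(y)=\int k(x,y)\dd\alpha(x),\qquad V(\alpha,y)=-\log K\alpha(y)\qquad\text{for }\alpha\in\M_1.
\]

\begin{lemma}[Separation of the mass]\label{lem:kernel}
The function $V$ is bounded, and it is convex and $\W_1$-Lipschitz in $\alpha$, uniformly in $y$.
The integral $\int K\alpha\dd\sigma$ does not depend on $\alpha\in\M_1$.
Almost surely, uniformly over $m>0$ and all curves $\mu$,
\begin{equation}\label{eq:split}
\begin{gathered}
\En_n(m\mu)=pTm-\frac{\norm{\bm E_n}}{q_n}\log m+F_n^m(\mu)+o(1),\\
\text{where}\quad F_n^m(\mu)=\frac1{q_n}\int V(\bar\mu_t,y)\dd\bm E_n(t,y)+m\beta_nS(\mu).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Averaging in $y$ preserves the positive upper and lower bounds on $k^u$, its Lipschitz constant in $x$, and its $\sigma$-integral.
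This gives the first two statements.
Uniform continuity of $k^u$ and $u_n\to u$ imply $k_n\to k$ uniformly.
The error in \eqref{eq:split} is at most $C\norm{k_n-k}_\infty\norm{\bm E_n}/q_n$.
\end{proof}

\section{$\Gamma$-convergence}\label{sec:Gamma}
We regard $\En_n$ as a functional on the nonnegative measures on $[0,T]\times D$, infinite wherever $S$ is.
For the remainder of the article we impose the following conditions.
They require neither nested discretizations nor monotone parameters.

\begin{assumption}[Setting]\label{ass}
The ground truth is a nonzero element of $\M_c$, and the measurements satisfy \ref{arbitrary} or \ref{coupled}.
We have $q_n\to\infty$, $0<\beta_n\to0$, and $0<u_n\to u>0$.
The detectors are fixed or shrinking.
The time bins are $N_n\to\infty$ intervals of length at most $C/N_n$ that partition $[0,T]$.
\end{assumption}

With $b_n$ and $\ell_n$ from \eqref{eq:parameters} we distinguish two regimes:
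\begin{enumerate}[label=(\Roman*)]
\item\label{I} $b_n+\ell_n\to\infty$.
\item\label{II} $b_n\to b\in[0,\infty)$ and $\ell_n\to\ell\in[0,\infty)$. If $\ell>0$, all bins have length $T/N_n$.
\end{enumerate}

We first introduce the cell problem for $b,\ell\in[0,\infty)$.
Call $L$ \emph{admissible} if $L\in\ell\N$ in case $\ell>0$ and if $L\in\N$ in case $\ell=0$.
For a curve $\mu$ on $[0,L]$ and $\ell>0$ let $\mu_s^\ell$ be its average over the interval $[j\ell,(j+1)\ell)$ containing $s$, and let $\mu_s^0=\mu_s$.
For $\psi\in C(D)$ and a configuration $\zeta$ on $[0,L)\times Y$ set
\begin{equation}\label{eq:cell}
\mathfrak m_{b,\ell}^L(\psi,\zeta)=\inf_\mu\Big\{\int V(\mu_s^\ell,y)\dd\zeta(s,y)+bS(\mu)-\int_0^L\pair\psi{\mu_s}\dd s\Big\},
\end{equation}
where the infimum runs over all curves on $[0,L]$, without boundary conditions.
The expression in braces is continuous for the separable metric $\sup_s\W_1(\mu_s,\mu_s')+|S(\mu)-S(\mu')|$.
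Hence this infimum, like the similar ones below, may be taken over a fixed countable set and is measurable in $\zeta$.
Its noise-free counterpart per unit time is
\[
h_\infty(t,\psi)=\min_{\alpha\in\M_1}\Big\{\int V(\alpha,y)\dd\lambda_t(y)-\pair\psi\alpha\Big\}.
\]

\begin{lemma}[Cell formula]\label{lem:cell}
Along admissible $L$ the limit
\[
h_{b,\ell}(t,\psi)=\lim_{L\to\infty}\frac1L\E\,\mathfrak m_{b,\ell}^L(\psi,\bm\zeta_t^L)=\sup_L\frac1L\E\,\mathfrak m_{b,\ell}^L(\psi,\bm\zeta_t^L)
\]
exists.
It is measurable in $t$, $1$-Lipschitz in $\psi$, and concave and nondecreasing in $b$.
Moreover,
\begin{equation}\label{eq:order}
-\int\log\max_{x\in D}k(x,y)\dd\lambda_t(y)-\max\psi=h_{0,0}(t,\psi)\leq h_{b,\ell}(t,\psi)\leq h_\infty(t,\psi).
\end{equation}
\end{lemma}
\begin{proof}
Restricting curves to two adjacent cells shows that $\E\,\mathfrak m^L_{b,\ell}$ is superadditive in $L$.
Constant curves show that it is at most $Lh_\infty$.
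Fekete's lemma now gives the limit and the last inequality.
Measurability in $t$ follows from Lemma~\ref{lem:increments}(i), and the dependence on $\psi$ and $b$ is inherited from \eqref{eq:cell}.
Finally,
\begin{equation}\label{eq:trivial}
\mathfrak m_{b,\ell}^L(\psi,\zeta)\geq-\int\log\max_xk(x,y)\dd\zeta-L\max\psi.
\end{equation}
Equality holds if $b=\ell=0$ and the points of $\zeta$ have distinct times.
Indeed, a Dirac mass may rest at a maximum point of $\psi$ except for arbitrarily short excursions, which visit a maximum point of $k(\cdot,y)$ at time $s$ for each point $(s,y)$ of $\zeta$.
\end{proof}

The homogenized integrand is the conjugate
\[
f_{b,\ell}(t,\alpha)=\sup_{\psi\in C(D)}\big\{\pair\psi\alpha+h_{b,\ell}(t,\psi)\big\},\qquad\alpha\in\M_1.
\]
By the Fenchel--Moreau theorem, the same formula applied to $h_\infty$ gives $f_\infty(t,\alpha)=\int V(\alpha,y)\dd\lambda_t(y)$.
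By \eqref{eq:order} all these integrands are uniformly bounded.
For $m>0$ and $\mu\in\X$ define
\begin{align*}
\En_{b,\ell}(m\mu)&=pTm-\norm\lambda\log m+\int_0^Tf_{mb,\ell}(t,\mu_t)\dd t,\\
\En_\infty(m\mu)&=pTm-\norm\lambda\log m+\int_0^Tf_\infty(t,\mu_t)\dd t,
\end{align*}
and let both functionals be infinite outside $\M_c\setminus\{0\}$.
Then $\En_\infty(\rho)=\norm{A\rho}-\int\log(K\rho_t)\dd A\rho^\dagger$ is the limit functional of \cite{MW}.

\begin{theorem}[$\Gamma$-limits for vanishing regularization]\label{thm:main}
Under Assumption~\ref{ass}, almost surely $\En_n$ $\Gamma$-converges with respect to weak-* convergence to $\En_\infty$ in regime~\ref{I} and to $\En_{b,\ell}$ in regime~\ref{II}.
\end{theorem}

\begin{remark}[Explicit cases]
For $b=0<\ell$ a curve can switch between values arbitrarily fast at no cost.
The bins therefore decouple, and
\[
h_{0,\ell}(t,\psi)=\frac1\ell\,\E\min_{\alpha\in\M_1}\Big\{\int V(\alpha,y)\dd\bm\zeta_t^\ell-\ell\pair\psi\alpha\Big\}.
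\]
For $b=\ell=0$, \eqref{eq:order} gives $\En_{0,0}(m\mu)=pTm-\int\log(m\max_xk(x,y))\dd\lambda$.
This limit does not depend on $\mu$ and thus retains no information on the tracer position.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $(h^m,f^m)=(h_\infty,f_\infty)$ in regime~\ref{I} and $(h^m,f^m)=(h_{mb,\ell},f_{mb,\ell})$ in regime~\ref{II}.
For $\varphi\in C([0,T]\times D)$ put $\varphi_t=\varphi(t,\cdot)$.
The main task is to show that almost surely
\begin{equation}\label{eq:tilted}
M_n(m,\varphi):=\inf_{\mu\in\X}\big\{F_n^m(\mu)-\pair\varphi\mu\big\}\to\int_0^Th^m(t,\varphi_t)\dd t\qquad\text{for all }m>0\text{ and }\varphi.
\end{equation}
Both sides are $T$-Lipschitz in $\varphi$ and monotone in $m$.
The right-hand side is concave and hence continuous in $m>0$.
It thus suffices to treat countably many pairs, and we fix $m$ and $\varphi$ in Steps 1 and 2.

\paragraph{Step 1: Proof of \eqref{eq:tilted} in regime~\ref{I}.}
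Let $\mu^n$ attain $M_n(m,\varphi)$ up to $1/n$.
Comparison with a constant curve shows that $\beta_nS(\mu^n)$ is bounded.
By Lemma~\ref{lem:variation} the jumps of $\bar\mu^n$ sum to at most a constant times
\[
\min\{N_n,\beta_n^{-1/2}\}=q_n\min\{T/\ell_n,b_n^{-1/2}\}\in o(q_n).
\]
The set $\mathcal F=\{V(\alpha,\cdot)\mid\alpha\in\M_1\}$ is a Lipschitz image of a compact set, so Corollary~\ref{cor:slow} applies.
Since the bins shrink, we also have $\pair\varphi{\mu^n-\bar\mu^n}\to0$.
Consequently
\[
M_n(m,\varphi)\geq\int V(\bar\mu_t^n,y)\dd\lambda-\pair\varphi{\bar\mu^n}-o(1)\geq\int_0^Th_\infty(t,\varphi_t)\dd t-o(1).
\]
Conversely, for any fixed curve $\mu$ we have $F_n^m(\mu)\to\int V(\mu_t,y)\dd\lambda$ by Lemma~\ref{lem:variation}, Corollary~\ref{cor:slow}, \eqref{eq:holder}, and $\beta_n\to0$.
Lemma~\ref{lem:selection} with $U(t,\alpha)=f_\infty(t,\alpha)-\pair{\varphi_t}\alpha$ gives the matching upper bound.

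\paragraph{Step 2: Proof of \eqref{eq:tilted} in regime~\ref{II}.}
Fix an admissible $L>2\ell+4$.
If $\ell=0$, take the standard blocks.
If $L=R\ell>0$, take $\varepsilon_n=RT/N_n$, so that each complete block consists of $R$ bins of local length exactly $\ell$.
In both cases \eqref{eq:blocks} holds.
For a complete block $I$ and a curve $\mu$ on $[0,L]$ define
\[
\mathcal A_{n,I}(\mu,\zeta)=\int V(\bar\mu_s,y)\dd\zeta+\frac{mb_nL}{q_n\varepsilon_n}S(\mu)-\frac{q_n\varepsilon_n}L\int_0^L\pair{\varphi_{t_I+s\varepsilon_n/L}}{\mu_s}\dd s,
\]
where the bar refers to the intersections of the bins with $I$.
This is the contribution of $I$ to $q_n(F_n^m-\pair\varphi\cdot)$ in local time, except that bins crossing the endpoints of $I$ have been cut.
Put
\[
\Phi_n(t,\zeta)=\inf_\mu\mathcal A_{n,I}(\mu,\zeta)\quad\text{for }t\in I,\qquad
\Phi(t,\zeta)=\mathfrak m_{mb,\ell}^L(\varphi_t,\zeta),
\]
and set $\Phi_n=\Phi$ outside the complete blocks.

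\paragraph{Step 2a: Convergence on a single block.}
We claim that $\Phi_n(t,\zeta)\to\Phi(t,\zeta)$ for $t<T$ and every $\zeta$ whose points have distinct times.
The coefficient of $S$ tends to $mb$.
The last term of $\mathcal A_{n,I}$ converges to that of \eqref{eq:cell}, uniformly in $\mu$.
The data terms agree if $\ell>0$.
If $\ell=0$, the local bin lengths tend to zero, so by \eqref{eq:holder} the data terms converge uniformly on sets where $S$ is bounded.
Testing with a fixed curve now gives $\limsup_n\Phi_n\leq\Phi$.

For the reverse inequality there are three cases.
If $b>0$, almost minimizers have bounded energy $S$, and the uniform convergence applies.
If $b=0<\ell$, we drop the kinetic term.
If $b=\ell=0$, the right-hand side of \eqref{eq:trivial} equals $\Phi$ and bounds $\Phi_n$ from below up to $o(1)$.

\paragraph{Step 2b: Summation over the blocks.}
The functions $\Theta_r=\sup_{n\geq r}|\Phi_n-\Phi|$ satisfy the hypotheses of Theorem~\ref{thm:LLN}.
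Hence almost surely, for every $r\in\N$,
\[
\limsup_n\int_0^T|\Phi_n-\Phi|(t,\bm E_n^t)\dd t\leq\int_0^T\E\Theta_r(t,\bm\zeta_t^L)\dd t.
\]
Since $\Theta_r(t,\zeta)\lesssim L\norm\varphi_\infty+\norm\zeta$, the right-hand side vanishes as $r\to\infty$ by Step~2a and dominated convergence.
We now apply Theorem~\ref{thm:LLN} to $\Phi$.
The incomplete block contributes $o(1)$ to the time integral because it contains $o(q_n)$ points.
Dividing by $q_n\varepsilon_n\to L$, we obtain almost surely
\begin{equation}\label{eq:sum}
\Sigma_n:=\frac1{q_n}\sum_{I\text{ complete}}\Phi_n(t_I,\bm E_n^{t_I})\to\int_0^T\frac1L\E\,\mathfrak m_{mb,\ell}^L(\varphi_t,\bm\zeta_t^L)\dd t.
\end{equation}

\paragraph{Step 2c: Cutting and gluing.}
Call a coincidence \emph{marginal} if it lies in the incomplete block or if its local time lies outside $[\ell+2,L-\ell-2]$.
By Theorem~\ref{thm:LLN} there are at most $(C/L+o(1))q_n$ marginal coincidences.
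Here and in the rest of this step $C$ is independent of $L$.
For large $n$ all bins have local length below $\ell+1$, so cutting the bins affects only marginal coincidences.
As $V$ is bounded, restricting an arbitrary curve to the complete blocks gives
\[
M_n(m,\varphi)\geq\Sigma_n-C/L-o(1).
\]

Conversely, choose on every complete block a curve that attains $\Phi_n$ up to an error of $1$.
On each complete block but the first, replace the curve during the local time $[0,1]$ by a geodesic from the final value of the preceding curve to its own value at $s=1$.
Extend the result constantly to the incomplete block.
We obtain a curve on $[0,T]$.
The kinetic term and the $\varphi$-term of $\mathcal A_{n,I}$ increase by at most $C$ per block, and the data term changes only at marginal coincidences.
There are at most $(T/L+o(1))q_n$ blocks, so
\[
M_n(m,\varphi)\leq\Sigma_n+C/L+o(1).
\]
Letting first $n\to\infty$ and then $L\to\infty$, we deduce \eqref{eq:tilted} from \eqref{eq:sum}, Lemma~\ref{lem:cell}, and dominated convergence.

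\paragraph{Step 3: $\Gamma$-limit at fixed mass.}
From now on fix a realization for which \eqref{eq:tilted} holds and $\norm{\bm E_n}/q_n\to\norm\lambda$.
The functionals $F_n^m$ are convex and uniformly bounded below on the compact metrizable set $\X$.
Every subsequence has a further subsequence with a convex, lower semicontinuous $\Gamma$-limit $F$, and along it the infima of continuous perturbations converge \cite[Thm.\,8.5, 11.1, 7.8, Prop.\,6.21]{DalMaso}.
Thus $\min_\X(F-\pair\varphi\cdot)=\int_0^Th^m(t,\varphi_t)\dd t$ for all $\varphi$.
The Fenchel--Moreau theorem gives
\[
F(\mu)=\sup_\varphi\int_0^T\big(\pair{\varphi_t}{\mu_t}+h^m(t,\varphi_t)\big)\dd t\leq\int_0^Tf^m(t,\mu_t)\dd t.
\]
In fact equality holds.
The integral under the supremum is Lipschitz in $\varphi\in\mathrm L^1(0,T;C(D))$, so by density we may also use measurable, finitely valued maps $t\mapsto\varphi_t$.
For a dense sequence $(\psi_i)$ in $C(D)$ this yields
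\[
F(\mu)\geq\int_0^T\max_{i\leq r}\big(\pair{\psi_i}{\mu_t}+h^m(t,\psi_i)\big)\dd t,
\]
and the right-hand side increases to $\int_0^Tf^m(t,\mu_t)\dd t$ as $r\to\infty$.
The limit is independent of the subsequence.
Hence the whole sequence $F_n^m$ $\Gamma$-converges to it \cite[Prop.\,8.3]{DalMaso}.

\paragraph{Step 4: liminf inequality.}
Let $\rho_n\to\rho$ weakly-*.
We may assume that all energies are finite, so that for large $n$ we have $\rho_n=m_n\mu^n$ with $m_n>0$ and curves $\mu^n$.
Then $m_n\to m=\norm\rho/T$.
If $m=0$, then $\En_n(\rho_n)\to\infty$ by \eqref{eq:split}.
Otherwise $\mu^n\to\mu=\rho/m\in\X$.
If $C$ bounds the absolute value of the data term in $F_n^m$, then
\[
F_n^{m_n}(\mu^n)+C\geq\min\{1,m_n/m\}\big(F_n^m(\mu^n)+C\big).
\]
The liminf inequality now follows from Step~3 and \eqref{eq:split}.

\paragraph{Step 5: limsup inequality.}
Only $\rho=m\mu$ with $m>0$ and $\mu\in\X$ has to be considered.
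If $\mu^n$ is a recovery sequence for $F_n^m$ at $\mu$, then $m\mu^n$ is one for $\En_n$ by \eqref{eq:split}.
\end{proof}

\begin{corollary}[Convergence of minimizers]\label{cor:minimizers}
In either regime, almost surely the infima of $\En_n$ converge to the minimum of the $\Gamma$-limit, every sequence of minimizers is weakly-* precompact, and its limit points minimize the $\Gamma$-limit.
In regime~\ref{I} with $u=1$ and shrinking detectors the minimizers converge to $\rho^\dagger$.
\end{corollary}
\begin{proof}
By \eqref{eq:split}, bounded energy implies bounded mass, so the functionals are equicoercive.
The first statement follows from \cite[Thm.\,7.8, Cor.\,7.20]{DalMaso}.
In the setting of the second statement, $\rho^\dagger$ is the only minimizer of $\En_\infty$, as observed in \cite{MW}.
Indeed, for $a>0$ the function $z\mapsto z-a\log z$ is minimal only at $z=a$, and $A$ is injective.
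\end{proof}

Next we show that the homogenized functionals really differ from $\En_\infty$.
The argument does not need bins of equal length.

\begin{theorem}[Persistence of the noise]\label{thm:necessity}
In addition to Assumption~\ref{ass} suppose that $x\mapsto k(x,\cdot)\in\mathrm L^1(\sigma)$ is not constant, which always holds for shrinking detectors.
If $b_n+\ell_n\not\to\infty$, then almost surely $\liminf_n\inf\En_n<\min\En_\infty$, and $\En_n$ does not $\Gamma$-converge to $\En_\infty$.
In particular, $\min\En_{b,\ell}<\min\En_\infty$ for all $b,\ell\in[0,\infty)$.
\end{theorem}
\begin{proof}
Pass to a subsequence along which $b_n$ is bounded and all bins are shorter than $(a-1)/q_n$ for some $a\in\N$.
Fix $x_1,x_2$ with $\norm{k(x_1,\cdot)-k(x_2,\cdot)}_{\mathrm L^1}=4\kappa>0$.
For each $\alpha\in\M_1$ one of these points, called $x_\alpha$, satisfies $\norm{k(x_\alpha,\cdot)-K\alpha}_{\mathrm L^1}\geq2\kappa$.
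Both functions have the same integral, so $\int(k(x_\alpha,\cdot)-K\alpha)_+\dd\sigma\geq\kappa$.
As $k$ is bounded, there are $\theta_0>0$, independent of $\alpha$, and sets $Y_\alpha\subset Y$ with
\[
\sigma(Y_\alpha)\geq\theta_0\qquad\text{and}\qquad V(\delta_{x_\alpha},y)\leq V(\alpha,y)-\theta_0\quad\text{for }y\in Y_\alpha.
\]

Let $\mu$ be the curve from Lemma~\ref{lem:selection} for $U=f_\infty$ and some $\theta>0$.
As in Step~1 above, $F_n^{m^\dagger}(\mu)\to\int_0^Tf_\infty(t,\mu_t)\dd t$.
Take the standard blocks with $L=7a$, and fix $r\in\N$.
A block inside one of the intervals on which $\mu$ has a constant value $\alpha$ is called \emph{favourable} if it contains exactly $r$ coincidences, all lying in $[3a,4a]\times Y_\alpha$ in local time.
On each favourable block we modify $\mu$ so that it moves along a geodesic to $\delta_{x_\alpha}$ during $[a,2a]$, rests there, and returns during $[5a,6a]$.

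For large $n$ the bins have local length below $a$.
The modification then affects no coincidence outside the block, and it lowers $V$ by at least $\theta_0$ at each coincidence inside.
It thus changes $q_nF_n^{m^\dagger}$ by at most $C-r\theta_0$, and we choose $r$ so that this is at most $-1$.

The density of $\lambda$ is bounded above and away from zero.
Hence $\bm\zeta_t^L$ is favourable with probability at least some $\pi_0>0$ that is independent of $t$, $\alpha$, and $\theta$.
Theorem~\ref{thm:LLN}, applied to the indicator of this event, shows that there are at least $(\pi_0T/2-o(1))/\varepsilon_n$ favourable blocks.
Therefore
\[
\limsup_nM_n(m^\dagger,0)\leq\int_0^Th_\infty(t,0)\dd t+\theta-\frac{\pi_0T}{2L}.
\]
Since $\min\En_\infty=pTm^\dagger-\norm\lambda\log m^\dagger+\int_0^Th_\infty(t,0)\dd t$, the strict inequality follows from \eqref{eq:split} for small $\theta$.
By equicoercivity it excludes $\Gamma$-convergence to $\En_\infty$.
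The last claim follows from Corollary~\ref{cor:minimizers}, since every pair $(b,\ell)$ is realized by some parameter sequence in regime~\ref{II}.
\end{proof}

\section{Expansion of the homogenized energy}\label{sec:expansion}
We finally quantify the effect of the noise for $\ell=0$ and large $b$.
In this section $G\in C^\infty(\R^3)$, $u=1$, and the detectors shrink.
Thus $k=k^1$ is smooth, $K$ is injective, and $\lambda_t=m^\dagger(K\mu_t^\dagger)\sigma$.

Moving $\alpha\in\M_1$ with velocity $v$ changes $\log K\alpha$ at the rate
\[
\J_\alpha v=\frac1{K\alpha}\int\nabla_xk(x,\cdot)\cdot v(x)\dd\alpha(x),\qquad
\J_\alpha\colon\mathrm L^2(\alpha)^3\to\mathrm L^2((K\alpha)\sigma).
\]
Hence $\J_\alpha^*\J_\alpha$ is the Fisher information for displacements of $\alpha$.
Let $H^{12}$ be the Sobolev space of order $12$ on the compact four-dimensional manifold $Y$.
By smoothness and positivity of $k$,
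\begin{equation}\label{eq:smooth}
(x,\alpha)\mapsto\nabla_xk(x,\cdot)/K\alpha\quad\text{is bounded and Lipschitz from }D\times(\M_1,\W_2)\text{ to }(H^{12})^3.
\end{equation}
In particular $\J_\alpha$ maps boundedly into $H^{12}$.
By Weyl's law the $i$th singular value of the embedding $H^{12}\to\mathrm L^2(\sigma)$ is $O(i^{-3})$.
The sum $\norm{\J_\alpha}_\tr$ of the singular values of $\J_\alpha$ is therefore bounded uniformly in $\alpha$.
It is also positive, since by \eqref{eq:kernel} and injectivity of the X-ray transform $\nabla_xk(x,\cdot)\neq0$ for every $x\in D$.

\begin{theorem}[Energy and mass deficit]\label{thm:expansion}
Let $G$ be smooth and $u=1$, let the detectors shrink, and assume $\rho^\dagger([0,T]\times\partial D)=0$.
Put
\[
\mathfrak c=\frac1{4\sqrt2}\int_0^T\norm{\J_{\mu_t^\dagger}}_\tr\dd t\in(0,\infty).
\]
Then any minimizers $\rho_b$ of $\En_{b,0}$ satisfy
\[
\lim_{b\to\infty}\sqrt b\,\big(\min\En_\infty-\En_{b,0}(\rho_b)\big)=\mathfrak c,\qquad
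\lim_{b\to\infty}\sqrt b\,\big(\norm{A\rho^\dagger}-\norm{A\rho_b}\big)=\frac{\mathfrak c}2.
\]
\end{theorem}

\begin{remark}[Interpretation]
By Corollary~\ref{cor:minimizers} the theorem describes the reconstructions when first $n\to\infty$ with $b_n\to b$ and $\ell_n\to0$, and then $b\to\infty$.
For a single particle at $x\in D$, the number $\norm{\J_{\delta_x}}_\tr$ is the trace of the square root of the $3\times3$ matrix $\int k^{-1}\nabla_xk\otimes\nabla_xk\dd\sigma$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
In Steps 1 to 3 we fix $t$ such that $\alpha=\mu_t^\dagger$ satisfies $\alpha(\partial D)=0$, and we prove
\begin{equation}\label{eq:Delta}
\sqrt b\,\Delta_t(b)\to\frac{\sqrt{m^\dagger}}{4\sqrt2}\norm{\J_\alpha}_\tr
\qquad\text{for}\quad\Delta_t(b)=h_\infty(t,0)-h_{b,0}(t,0).
\end{equation}
We write $\norm\cdot_2$ for the norm of $\mathrm L^2(\lambda_t)$ and $\J$ for $\J_\alpha$ as an operator into this space.
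Then $\norm\J_\tr=\sqrt{m^\dagger}\norm{\J_\alpha}_\tr$.

\paragraph{Step 1: The gain of a curve.}
For $L\in\N$ let $\bm\xi=\bm\zeta_t^L-\mathrm ds\otimes\lambda_t$.
To a curve $\mu$ on $[0,L]$ associate $w_s=\log(K\mu_s/K\alpha)$.
Since $\int(\exp(w_s)-1)\dd\lambda_t=0$, its gain over the constant curve $\alpha$ equals
\begin{gather*}
X(\mu):=\int w\dd\bm\zeta_t^L-bS(\mu)=\int w\dd\bm\xi-Q(\mu),\\
\text{where}\quad Q(\mu)=\int_0^L\!\!\int(\exp(w)-1-w)\dd\lambda_t\dd s+bS(\mu).
\end{gather*}
The same identity gives $\int w_s\dd\lambda_t\leq0$, so $\alpha$ attains $h_\infty(t,0)$.
For any finite set $\mathcal C$ of curves that start and end at $\alpha$ we therefore have
\begin{equation}\label{eq:sandwich}
\frac1L\E\max_{\mu\in\mathcal C}X(\mu)\leq\Delta_t(b)\leq\frac1L\E\sup_\mu X(\mu).
\end{equation}
The upper bound is the supremum formula of Lemma~\ref{lem:cell}.
The lower bound follows by concatenating the best elements of $\mathcal C$ over consecutive cells of length $L$.

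\paragraph{Step 2: Upper bound.}
Fix $\theta\in(0,1)$ and take $L=\lceil b^{3/4}\rceil$ with $b$ large, so that $\sqrt b\leq L\leq b$.
In this step constants may depend on $\theta$ only where indicated, and they never depend on $t$ or $b$.

\paragraph{Step 2a: A norm for the noise.}
Consider the operator
\[
\T\colon\mathrm L^2(\alpha)^3\times H^{12}\to\mathrm L^2(\lambda_t),\qquad\T(v,f)=\J v+\theta f.
\]
Its range is $H^{12}$, and $\norm f_\T=\min\{\norm z\mid\T z=f\}$ is a Hilbert norm with $\norm f_{H^{12}}\lesssim\norm f_\T\leq\norm f_{H^{12}}/\theta$.
Its left singular vectors $e_i$ form an orthonormal basis of $\mathrm L^2(\lambda_t)$.
With the singular values $s_i$, the functions $s_ie_i$ form an orthonormal basis for $\norm\cdot_\T$.
Weyl's law and the triangle inequality for the trace norm give
\[
s_i\lesssim i^{-3},\qquad\sum_is_i\leq\norm\J_\tr+C\theta.
\]
On $H^1(0,L;H^{12})$ we use the norm
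\[
\norm w_*^2=\int_0^L\Big(\frac12\norm{w_s}_2^2+b\norm{\partial_sw_s}_\T^2+\frac1L\norm{w_s}_\T^2\Big)\dd s.
\]
Since $L\leq b$, we have $\sup_s\norm{w_s}_\T^2\leq2\norm w_*^2$ and hence $\sup|w|\lesssim\norm w_*$.
Let $\Xi$ be the dual norm of $\bm\xi$, and let $c_j$, $j\geq0$, be the orthonormal cosine basis of $\mathrm L^2(0,L)$.
The products $c_je_i$ form an orthogonal basis for $\norm\cdot_*$ with squared norms
\[
d_{ji}=\frac12+\frac1{s_i^2}\Big(\frac{b\pi^2j^2}{L^2}+\frac1L\Big).
\]
Thus $\Xi^2=\sum_{j,i}(\int c_je_i\dd\bm\xi)^2/d_{ji}$, and each of these integrals has mean zero and variance one.
Bounding the sum over $j\geq1$ by an integral, we find
\begin{equation}\label{eq:second}
\E\Xi^2\leq\frac L{\sqrt{2b}}\sum_is_i+\sum_i\min\{2,Ls_i^2\}\leq\frac L{\sqrt{2b}}(\norm\J_\tr+C\theta)+CL^{1/6}\lesssim b^{1/4}.
\end{equation}
Compensated Poisson integrals satisfy
\[
\E\Big[\Big(\int f\dd\bm\xi\Big)^2\Big(\int\tilde f\dd\bm\xi\Big)^2\Big]=\int f^2\int\tilde f^2+2\Big(\int f\tilde f\Big)^2+\int f^2\tilde f^2,
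\]
where the integrals on the right are taken with respect to the intensity.
The sum $\sum_{j,i}(c_je_i)^2/d_{ji}$ is the squared dual norm of a point evaluation and thus bounded.
It follows that
\begin{equation}\label{eq:fourth}
\E\Xi^4\leq3(\E\Xi^2)^2+C\,\E\Xi^2\lesssim\sqrt b.
\end{equation}

\paragraph{Step 2b: Comparison with $Q$.}
Let $v$ be the optimal velocity of a curve $\mu$.
The continuity equation gives $\partial_sw_s=\J_{\mu_s}v_s$, so $\norm{\partial_sw_s}_{H^{12}}\lesssim|\dot\mu_s|$ by \eqref{eq:smooth}.
Also $\norm{w_s}_{H^{12}}\lesssim1$, and $w^2\lesssim\exp(w)-1-w$ because $w$ is bounded.
Hence every curve satisfies
\begin{equation}\label{eq:rough}
\norm w_*^2\leq C_\theta(Q(\mu)+1).
\end{equation}
We claim that for some $\kappa_\theta>0$,
\begin{equation}\label{eq:fine}
\norm w_*^2\leq(1+\theta)Q(\mu)+C_\theta\qquad\text{whenever }Q(\mu)\leq\kappa_\theta\sqrt b.
\end{equation}
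Indeed, $L\geq\sqrt b$ implies
\[
\sup_s\norm{w_s}_2^2\leq\frac1L\int_0^L\norm{w_s}_2^2\dd s+2\int_0^L\norm{w_s}_2\norm{\partial_sw_s}_2\dd s\lesssim\frac{Q(\mu)}{\sqrt b}.
\]
Now $|K\mu_s-K\alpha|\lesssim|w_s|$, and the continuous injection $K\colon\M_1\to\mathrm L^2(\sigma)$ has a uniformly continuous inverse by compactness.
Given $d>0$, a small $\kappa_\theta$ therefore ensures $\W_2(\mu_s,\alpha)\leq d$ for all $s$.
Then $|w|\lesssim d$, and for small $d$ we obtain $\frac12w^2\leq(1+\theta)(\exp(w)-1-w)$.

For the kinetic term let $\gamma$ be an optimal plan between $\alpha$, in the variable $x$, and $\mu_s$, in the variable $x'$.
Let $\tilde v(x)$ be the conditional mean of $v_s(x')$ given $x$.
Then $\norm{\tilde v}_{\mathrm L^2(\alpha)}\leq|\dot\mu_s|$, and by \eqref{eq:smooth} the function
\[
\partial_sw_s-\J\tilde v=\int\Big(\frac{\nabla_xk(x',\cdot)}{K\mu_s}-\frac{\nabla_xk(x,\cdot)}{K\alpha}\Big)\cdot v_s(x')\dd\gamma(x,x')
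\]
has $H^{12}$-norm at most $Cd|\dot\mu_s|$.
Thus $\norm{\partial_sw_s}_\T^2\leq(1+C^2d^2/\theta^2)|\dot\mu_s|^2$.
Choosing $d$ small proves \eqref{eq:fine}.

\paragraph{Step 2c: Bounding the gain.}
We have $X(\mu)\leq\Xi\norm w_*-Q(\mu)$.
If $Q(\mu)\leq\kappa_\theta\sqrt b$, then \eqref{eq:fine} and Young's inequality give $X(\mu)\leq\frac{1+\theta}4\Xi^2+C_\theta$.
Otherwise $Q(\mu)\geq1$ for large $b$, and \eqref{eq:rough} together with Young's inequality for the exponents $4$ and $4/3$ gives
\[
X(\mu)\leq C_\theta\,\Xi\sqrt{Q(\mu)}-Q(\mu)\leq C_\theta\frac{\Xi^4}{Q(\mu)}\leq C_\theta\frac{\Xi^4}{\sqrt b}.
\]
Combining both cases with \eqref{eq:sandwich}, \eqref{eq:second}, and \eqref{eq:fourth}, we arrive at
\begin{equation}\label{eq:upper}
\sqrt b\,\Delta_t(b)\leq\frac{1+\theta}{4\sqrt2}(\norm\J_\tr+C\theta)+C_\theta b^{-1/8}
\end{equation}
for all $b$ above a threshold that is independent of $t$.
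Letting $b\to\infty$ and then $\theta\to0$ proves the upper bound in \eqref{eq:Delta}.

\paragraph{Step 3: Lower bound.}
Fix $R>0$ and $J\in\N$, and now take $L=\lceil R\sqrt b\rceil$.
Let $\phi_j(s)=\sqrt{2/L}\sin(\pi js/L)$.
For a tuple $z=(z_1,\ldots,z_J)$ of bounded Borel vector fields that vanish near $\partial D$ put
\[
\mu_s^z=\Big(\mathrm{id}+\sum_{j=1}^J\phi_j(s)z_j\Big)_\#\alpha.
\]
For large $b$ this is a curve in $\M_1$ that starts and ends at $\alpha$, and
\[
bS(\mu^z)\leq\sum_j\frac{\pi^2j^2}{R^2}\norm{z_j}_{\mathrm L^2(\alpha)}^2.
\]
Taylor expansion gives $w=\sum_j\phi_j\J z_j+O(1/L)$ uniformly.
Hence the first term of $Q(\mu^z)$ tends to $\frac12\sum_j\norm{\J z_j}_2^2$, and the $\bm\xi$-integral of the remainder has variance $O(1/L)$.

For bounded functions $f$ on $Y$, the integrals $\int\phi_jf\dd\bm\xi$ converge jointly in law to $W_j(f)$, where the $W_j$ are independent Gaussian white noises on $\mathrm L^2(\lambda_t)$.
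Indeed, the covariances agree, and the cumulants of order $r\geq3$ are $O(L^{1-r/2})$.
All second moments stay bounded, so expectations of finite maxima converge.
By \eqref{eq:sandwich}, every finite set $\mathcal Z$ of tuples therefore satisfies
\begin{equation}\label{eq:gauss}
R\liminf_{b\to\infty}\sqrt b\,\Delta_t(b)\geq\E\max_{z\in\mathcal Z}\sum_{j=1}^J\Big(W_j(\J z_j)-\frac12\norm{\J z_j}_2^2-\frac{\pi^2j^2}{R^2}\norm{z_j}_{\mathrm L^2(\alpha)}^2\Big).
\end{equation}
Since $\alpha(\partial D)=0$, the admitted vector fields are dense in $\mathrm L^2(\alpha)^3$.
The right-hand side is continuous in the fields, so \eqref{eq:gauss} holds for all finite sets of tuples of fields in $\mathrm L^2(\alpha)^3$.

Let $\varsigma_i$ be the nonzero singular values of $\J$.
Restrict each $z_j$ to the span of the right singular vectors with index $i\leq J$, and let $\mathcal Z$ increase to a dense set of such tuples.
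In the singular basis the maximization separates into the scalar problems
\[
\max_{a\in\R}\Big\{a\varsigma_i\chi-\Big(\frac{\varsigma_i^2}2+\frac{\pi^2j^2}{R^2}\Big)a^2\Big\}=\frac{\varsigma_i^2\chi^2}{2\varsigma_i^2+4\pi^2j^2/R^2}
\]
with standard normal variables $\chi$.
Monotone convergence and $J\to\infty$ yield
\[
\liminf_{b\to\infty}\sqrt b\,\Delta_t(b)\geq\sum_i\frac1R\sum_{j=1}^\infty\frac{\varsigma_i^2}{2\varsigma_i^2+4\pi^2j^2/R^2}.
\]
As $R\to\infty$, the $i$th term tends to $\int_0^\infty\varsigma_i^2(2\varsigma_i^2+4\pi^2r^2)^{-1}\dd r=\varsigma_i/(4\sqrt2)$.
Fatou's lemma completes the proof of \eqref{eq:Delta}.

\paragraph{Step 4: Optimizing the mass.}
The function $\Delta(b)=\int_0^T\Delta_t(b)\dd t$ is nonnegative, bounded, and convex by Lemma~\ref{lem:cell}.
By \eqref{eq:Delta}, \eqref{eq:upper}, and dominated convergence, $\sqrt b\,\Delta(b)\to\sqrt{m^\dagger}\,\mathfrak c$.
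Step~3 in the proof of Theorem~\ref{thm:main} shows that $\min_{\mu\in\X}\int_0^Tf_{mb,0}(t,\mu_t)\dd t=\int_0^Th_{mb,0}(t,0)\dd t$.
Consequently
\[
\min_{\mu\in\X}\En_{b,0}(m\mu)-\min\En_\infty=P(m)-\Delta(mb),\qquad
P(m)=pT\Big(m-m^\dagger-m^\dagger\log\frac m{m^\dagger}\Big)\geq0,
\]
and $m_b=\norm{\rho_b}/T$ minimizes this expression.
As $\Delta$ is bounded, $m_b$ stays in a compact subset of $(0,\infty)$.
Then $P(m_b)\leq\Delta(m_bb)\to0$, so $m_b\to m^\dagger$.
The first claim follows from
\[
\Delta(m^\dagger b)\leq\min\En_\infty-\En_{b,0}(\rho_b)\leq\Delta(m_bb).
\]

The convex functions $m\mapsto\sqrt b\,\Delta(mb)$ converge pointwise to the smooth function $\mathfrak c\sqrt{m^\dagger/m}$.
Hence their one-sided derivatives converge locally uniformly to its derivative.
By minimality, $\sqrt b\,P'(m_b)$ is at most their left and at least their right derivative at $m_b$.
Thus $\sqrt b\,P'(m_b)\to-\mathfrak c/(2m^\dagger)$.
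Since $m_bP'(m_b)=pT(m_b-m^\dagger)=\norm{A\rho_b}-\norm{A\rho^\dagger}$, the second claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SSW}
Bernhard Schmitzer, Klaus P. Sch\"afers, and Benedikt Wirth.
\newblock Dynamic cell imaging in PET with optimal transport regularization.
\newblock {\em IEEE Trans. Med. Imaging}, 39(5):1626--1635, 2020.

\bibitem{MSW}
Marco Mauritz, Bernhard Schmitzer, and Benedikt Wirth.
\newblock A Bayesian model for dynamic mass reconstruction from PET listmode data.
\newblock {\em SIAM J. Math. Anal.}, 56(5):5840--5880, 2024.

\bibitem{BF}
Kristian Bredies and Silvio Fanzon.
\newblock An optimal transport approach for solving dynamic inverse problems in spaces of measures.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 54(6):2351--2382, 2020.

\bibitem{MW}
Marco Mauritz and Benedikt Wirth.
\newblock Convergence of Poisson point processes and of optimal transport regularization with application in variational analysis of PET reconstruction.
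\newblock {\em Inverse Problems}, 41:035002, 2025.
\newblock Statements are cited from arXiv:2407.17135, July 2024.

\bibitem{TJ}
Matthew Thorpe and Adam M. Johansen.
\newblock Pointwise convergence in probability of general smoothing splines.
\newblock arXiv:1506.08450, 2015.

\bibitem{LZKS}
Hugo Lavenant, Stephen Zhang, Young-Heon Kim, and Geoffrey Schiebinger.
\newblock Toward a mathematical theory of trajectory inference.
\newblock {\em Ann. Appl. Probab.}, 34(1A):428--500, 2024.

\bibitem{YNCY}
Rentian Yao, Atsushi Nitanda, Xiaohui Chen, and Yun Yang.
\newblock Learning density evolution from snapshot data.
\newblock arXiv:2502.17738, 2025.

\bibitem{DMM}
Gianni Dal Maso and Luciano Modica.
\newblock Nonlinear stochastic homogenization and ergodic theory.
\newblock {\em J. Reine Angew. Math.}, 368:28--42, 1986.

\bibitem{BCK}
Yuri Bakhtin, Eric Cator, and Konstantin Khanin.
\newblock Space-time stationary solutions for the Burgers equation.
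\newblock {\em J. Amer. Math. Soc.}, 27(1):193--238, 2014.

\bibitem{Silverman}
Bernard W. Silverman.
\newblock On the estimation of a probability density function by the maximum penalized likelihood method.
\newblock {\em Ann. Statist.}, 10(3):795--810, 1982.

\bibitem{Wu}
Liming Wu.
\newblock A new modified logarithmic Sobolev inequality for Poisson point processes and several applications.
\newblock {\em Probab. Theory Related Fields}, 118(3):427--438, 2000.

\bibitem{Santambrogio}
Filippo Santambrogio.
\newblock {\em Optimal transport for applied mathematicians}.
\newblock Birkh\"auser/Springer, Cham, 2015.

\bibitem{DalMaso}
Gianni Dal Maso.
\newblock {\em An introduction to $\Gamma$-convergence}.
\newblock Birkh\"auser, Boston, 1993.

\end{thebibliography}
\end{document}
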